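# The eigenvalue form of projection AM–GM

Claude

*Autonomous unpublished manuscript*

**An obstruction that survives rotation, and the exact index dilation that removes it**

## Abstract

Does the AM–GM comparison for orthogonal projections become true when only eigenvalues are compared? Let $G$ be the symmetrized product of $n$ real orthogonal projections, and let $A$ be their mean. Goyal showed that $G\preceq CA^3$ can fail for every $C$ when $n=3$, but one rotation of $A^3$ repairs his examples. We show that for every $n\ge3$ the obstruction can remain unbounded after any rotation, and we measure it exactly. The inequality $\lambda_{\lfloor\beta m\rfloor+1}(G)\le C\lambda_{m+1}(A)^n$ holds, with $C$ independent of $m$, the projections and the dimension, if and only if $\beta\ge\beta_n$. Here $\beta_3=4/3$, and $\beta_n=(n-1)^3/(n^2-n-1)$ for $n\ge4$. Consequently, exactly $n-1$ rotated copies of $A^n$ are needed in general to dominate $G$ up to a constant depending on $n$. The counterexamples can be chosen rational, with positive-definite mean.

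## 1 The problem

Let $P_1,\dots,P_n\in\mathbb R^{N\times N}$ be orthogonal projections, and put

$$A=\frac1n\sum_{i=1}^nP_i,\qquad G=\mathbb E_\sigma\,P_{\sigma(1)}\cdots P_{\sigma(n)},$$

where $\sigma$ is a uniform random permutation. These matrices are symmetric, and their eigenvalues are listed as $\lambda_1\ge\dots\ge\lambda_N$. The comparison

$$G\preceq A^n \tag{1}$$

comes from the work of Sun, Luo and Ye [1] on randomly permuted coordinate descent. It is true for $n\le2$.

**Earlier work.** For three factors, (1) is false [2, 3]. Goyal [2] proved that no constant on the right rescues it. In his family, however, $G$ has at most one positive eigenvalue, and that eigenvalue does not exceed $\lambda_1(A)^3$. Hence $G\preceq OA^3O^T$ for some orthogonal $O$. The failure there comes entirely from the position of the eigenvectors.

This suggests asking how much of (1) holds for the spectra. Call $\beta\ge1$ an *admissible dilation* for $n$ factors if there is a constant $C$ such that

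$$\lambda_{\lfloor\beta m\rfloor+1}(G)\le C\,\lambda_{m+1}(A)^n \tag{2}$$

for all $N$, all $P_1,\dots,P_n$, and all integers $m\ge0$ with $\lfloor\beta m\rfloor<N$. The case $\beta=1$ is (1) up to a constant and a rotation. Any number larger than an admissible dilation is admissible.

Theorems 1–3 show that the least admissible dilation is

$$\beta_3=\frac43,\qquad \beta_n=\frac{(n-1)^3}{n^2-n-1}=n-2+\frac{2n-3}{n^2-n-1}\quad(n\ge4). \tag{3}$$

Section 5 translates this into Loewner order, and Section 6 compares it with other matrix AM–GM statements.

## 2 A rational counterexample in dimension six

Let $e_1,\dots,e_6$ be the standard basis of $\mathbb R^6$.

**Theorem 1.** *For $r>1$, put $d=1+r^2$ and*

$$v_1=e_1+re_2,\quad v_3=e_3+re_4,\quad v_5=e_5+re_6,$$
$$v_2=re_2-e_3,\quad v_4=re_4-e_5,\quad v_6=re_6-e_1.$$

*The matrices $P_i=(v_iv_i^T+v_{i+3}v_{i+3}^T)/d$, for $i=1,2,3$, are rank-two orthogonal projections with positive-definite mean, and*

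$$\frac{\lambda_4(G)}{\lambda_4(A)^3}>\frac{9r^4}{32(1+r^2)}.$$

*They are rational when $r$ is. In particular, no $\beta<4/3$ is admissible for three factors.*

*Proof.* Let $W$ have columns $v_1,\dots,v_6$, with indices read modulo 6. Then $W^TW=dI+X$, where $X$ is the adjacency matrix of a hexagon whose edge weights alternate between $r^2$ and $-1$. In particular $v_i\perp v_{i+3}$, so $P_i$ is a rank-two projection.

Let $\Delta$ be the adjacency matrix of the two triangles $\{1,3,5\}$ and $\{2,4,6\}$. In a product of three distinct $P_i$, only triples of consecutive vertices contribute. Therefore

$$A=\frac{WW^T}{3d},\qquad G=-\frac{r^2}{6d^3}\,W\Delta W^T,\qquad X^2=(r^4+1)I-r^2\Delta .$$

The last identity shows that $X$ commutes with $\Delta$.

The matrix $\Delta$ equals $2$ on the plane $\Omega$ spanned by the indicators of the two triangles, and equals $-1$ on $\Omega^\perp$. Changing the signs of the even coordinates preserves $\Omega$ and turns $X$ into $-X$. Thus $X$ has eigenvalues $\pm(r^2-1)$ on $\Omega$. On $\Omega^\perp$ it has eigenvalues $\pm s$, each twice, where $s=\sqrt{r^4+r^2+1}$. Note that $d^2-s^2=r^2$. In decreasing order, the spectra are

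$$3d\,A:\quad d+s,\ d+s,\ 2r^2,\ 2,\ d-s,\ d-s,$$
$$\frac{6d^3}{r^2}\,G:\quad d+s,\ d+s,\ d-s,\ d-s,\ -4,\ -4r^2.$$

So $A\succ0$, and

$$\frac{\lambda_4(G)}{\lambda_4(A)^3}=\frac{9r^4}{16(d+s)}>\frac{9r^4}{32d}.$$

If $\beta<4/3$, then $\lfloor3\beta\rfloor+1\le4$. Hence (2) fails at $m=3$ as $r\to\infty$. □

Already at $r=3$ the ratio exceeds 2.

## 3 The dilated inequality

**Theorem 2.** *For every $n\ge3$, the number $\beta_n$ in (3) is admissible. For $n\ge4$, more precisely, $\lambda_{m+1}(A)\le n^{-5}$ implies that $G$ has at most $\beta_nm$ positive eigenvalues.*

*Proof.* Let $E_i$ be the range of $P_i$. Form the external direct sum $\mathcal H=E_1\oplus\dots\oplus E_n$, and define $T:\mathbb R^N\to\mathcal H$ by $Tx=(P_1x,\dots,P_nx)$. Then $T^Ty=\sum_iy_i$ and $T^TT=nA$. Moreover,

$$\langle x,Gx\rangle=h(Tx),\qquad h(y)=\mathbb E_\sigma\langle y_{\sigma(1)},P_{\sigma(2)}\cdots P_{\sigma(n-1)}y_{\sigma(n)}\rangle. \tag{4}$$

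The quadratic form $h$ vanishes on each summand of $\mathcal H$.

Put $t=n\lambda_{m+1}(A)$. Let $F$ be the span of the first $m$ vectors of an ordered orthonormal eigenbasis of $A$, and let $\Pi$ project onto $F$. Then

$$\|T(I-\Pi)\|=\|(I-\Pi)T^T\|\le\sqrt t. \tag{5}$$

Since $\|G\|\le1$, it suffices to prove (2) when $t$ is below a positive threshold depending only on $n$.

**Four or more factors.** Suppose $t\le n^{-4}$. Let $D=\dim\mathcal H$, and let $p$ be the number of positive eigenvalues of $h$. By (4), $G$ has at most $p$ positive eigenvalues. Since $h$ vanishes on the largest summand,

$$p\le\frac{n-1}{n}\,D. \tag{6}$$

For $w\in E_i$, (5) gives $\|w-\Pi w\|\le\sqrt t\,\|w\|$. Thus $\Pi$ is injective on $E_i$, and the angle between $w$ and $\Pi w$ has sine at most $\sqrt t$. The subspace $Z=\bigcap_i\Pi E_i$ of $F$ therefore satisfies

$$\dim Z\ge D-(n-1)m,\qquad \|P_iz-z\|\le\sqrt t\,\|z\|\quad(z\in Z).$$

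By telescoping, a product of the $n$ projections moves $z\in Z$ by at most $n\sqrt t\,\|z\|$. If $z_1,\dots,z_n\in Z$ have sum zero, it follows that

$$h(P_1z_1,\dots,P_nz_n)\le\mathbb E_\sigma\Big[\langle z_{\sigma(1)},z_{\sigma(n)}\rangle+n\sqrt t\,\|z_{\sigma(1)}\|\|z_{\sigma(n)}\|\Big]\le\Big(\sqrt t-\frac1{n(n-1)}\Big)\sum_i\|z_i\|^2.$$

So $h$ is negative definite on a subspace of dimension $(n-1)\dim Z$. Using (6) in the last step,

$$p\le D-(n-1)\dim Z\le(n-1)^2m-(n-2)D\le(n-1)^2m-\frac{n(n-2)}{n-1}\,p.$$

This rearranges to $p\le\beta_nm$.

**Three factors.** The preceding count gives only $8/5$ when $n=3$. To reach $4/3$, we allow positive eigenvalues of size $O(t^3)$. Put $\delta=1/13$, and suppose $t\le\delta^3/5$.

Let $L$ be the orthogonal projection of $\mathcal H$ onto

$$\mathcal L=(TF)^\perp=\{y:\Pi(y_1+y_2+y_3)=0\}.$$

By (5), $\|LTx\|\le\sqrt t\,\|x\|$. We will find a subspace $\mathcal W\subseteq\mathcal H$ of codimension at most $4m/3$ on which

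$$3h(w)\le2\delta^{-4}t^2\|Lw\|^2. \tag{7}$$

On its preimage under $T$ we then have $\langle x,Gx\rangle\le\delta^{-4}t^3\|x\|^2$, and the min–max principle gives (2).

Let $\mathcal Y_k$ be the $k$th summand of $\mathcal H$, and let $\mathcal Z_k=\{z\in\mathcal L:z_k=0\}$. The space $\mathcal Z_k\oplus\mathcal Y_k$ has codimension at most $m$. We describe $k=3$; the other two cases are obtained by cycling the indices.

For $z\in\mathcal Z_3$, put $u=z_1+z_2$ and $v=(z_1-z_2)/2$. Since $u=(I-\Pi)T^Tz$, (5) gives $\|Tu\|\le t\|z\|$. Hence, for $y\in\mathcal Y_3$,

$$\begin{aligned}3h(z+y)&=\tfrac14\|P_3u\|^2-\|P_3v\|^2+\langle y_3,(P_1+P_2-P_3)u\rangle\\&\le\tfrac14t^2\|z\|^2-\|P_3v\|^2+2t\|z\|\|y\|.\end{aligned} \tag{8}$$

Diagonalize the forms $\|P_3v\|^2$ and $\|Ly\|^2$. This gives splittings $\mathcal Z_3=\mathcal Z_3'\oplus\mathcal Z_3''$ and $\mathcal Y_3=\mathcal Y_3'\oplus\mathcal Y_3''$ such that

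$$\|P_3v\|\ge\delta\|z\|\ \text{ on }\mathcal Z_3',\qquad \|Ly\|\ge\delta\|y\|\ \text{ on }\mathcal Y_3',$$

with the reverse inequalities on $\mathcal Z_3''$ and $\mathcal Y_3''$.

For $w=z+y\in\mathcal Z_3'\oplus\mathcal Y_3'$ we have $Lw=z+Ly$, so $\delta\|y\|\le\|Lw\|+\|z\|$. By (8) and the bound on $t$,

$$3h(w)\le-\frac{\delta^2}{2}\|z\|^2+\frac{2t}{\delta}\|z\|\|Lw\|.$$

Maximizing over $\|z\|$ proves (7) on $\mathcal Z_3'\oplus\mathcal Y_3'$. It now suffices to show that

$$\sum_{k=1}^3\big(\dim\mathcal Z_k''+\dim\mathcal Y_k''\big)\le m, \tag{9}$$

because one of the three spaces $\mathcal Z_k'\oplus\mathcal Y_k'$ then has codimension at most $m+m/3$.

For $z\in\mathcal Z_3''$, put $\hat z=(z_1,-z_2,0)$. Then $Tv-\hat z=(-P_1u/2,\ P_2u/2,\ P_3v)$, so

$$\|L\hat z\|\le(\sqrt t+t/2+\delta)\|z\|\le2\delta\|z\|.$$

Thus $\|Lw\|\le2\delta\|w\|$ on each of the six spaces $\hat{\mathcal Z}_k''$ and $\mathcal Y_k''$.

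These six spaces are nearly orthogonal. The $\mathcal Y_k''$ are exactly orthogonal to one another. If $w$ and $\hat z$ come from two different spaces among the six, their supports share at most one coordinate, so

$$|\langle w,\hat z\rangle|=|\langle w,z\rangle|=|\langle Lw,z\rangle|\le2\delta\|w\|\|\hat z\|.$$

Choose one vector $w_a$ from each space. These bounds give

$$\Big\|(I-L)\sum_{a=1}^6w_a\Big\|^2\ge(1-10\delta-24\delta^2)\sum_{a=1}^6\|w_a\|^2.$$

The coefficient is $15/169>0$. Hence the external direct sum of the six spaces injects into $TF$, which has dimension at most $m$. This proves (9). □

## 4 No smaller dilation

**Theorem 3.** *For every $n\ge4$ and every $C>0$, there are $n$ rational orthogonal projections of rank $(n-1)^2$ in dimension $n(n-1)^2$, with positive-definite mean, such that*

$$\lambda_{(n-1)^3}(G)>C\,\lambda_{n^2-n}(A)^n.$$

*Consequently, no $\beta<\beta_n$ is admissible.*

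The projections will be perturbations of a commuting family. The required positive eigenvalues appear at second order, through a Schur complement. Some of its coefficients are forced and the others can be chosen. Lemma 4 computes the forced part, and Lemma 5 completes it to a positive-definite form.

Fix $n\ge4$, and put

$$V=\Big\{v\in\mathbb R^n:\sum_av(a)=0\Big\},\qquad V_k=\{v\in V:v(k)=0\},\qquad \mathcal H_i=V\oplus\bigoplus_{k\ne i}V_k.$$

Then $\dim\mathcal H_i=(n-1)^2$. In this section $\mathcal H=\bigoplus_i\mathcal H_i$. Its vectors are written $(z,y)$, where $z_i\in V$ and $y_{ik}\in V_k$ for $i\ne k$. Sums involving $y_{ik}$ always omit $i=k$, and inner products of components are taken in $\mathbb R^n$. We write

$$R_i=\sum_ky_{ik},\qquad Y_k=\sum_iy_{ik},$$

and use $[\,\cdot\,]$ for the indicator of a condition.

For a symmetric operator $X$ on $\mathcal H$ with zero diagonal blocks, define

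$$h_X(w)=\mathbb E_\sigma\big\langle w_{\sigma(1)},X_{\sigma(1)\sigma(2)}\cdots X_{\sigma(n-1)\sigma(n)}w_{\sigma(n)}\big\rangle.$$

A *cross form* is a quadratic form

$$\Gamma(y)=\sum_{i\ne j}\sum_{k\ne l}\langle y_{ik},N^{kl}_\tau y_{jl}\rangle,\qquad \tau=[i=l]+[j=k],$$

where the maps $N_\tau^{kl}:V_l\to V_k$, for $\tau=0,1,2$, satisfy $N_\tau^{lk}=(N_\tau^{kl})^T$. We use $\equiv$ for equality modulo cross forms. Finally, set

$$\Theta(y)=3(n-2)\sum_{i,k}\|y_{ik}\|^2+(2n-3)\sum_k\sum_{i\ne j}\langle y_{ik},y_{jk}\rangle-3\sum_i\sum_{k\ne l}\langle y_{ik},y_{il}\rangle.$$

All sums over unequal indices are over ordered pairs.

**Lemma 4.** *For every cross form $\Gamma$ there are symmetric operators $X_\varepsilon$ on $\mathcal H$, polynomial in $\varepsilon$ and with zero diagonal blocks, with the following properties. The operator $I+X_0$ is positive semidefinite of rank $n^2-n-1$. As $\varepsilon\to0$,*

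$$n(n-1)\,h_{X_\varepsilon}(\varepsilon z,y)=\varepsilon^2q(z,y)+O\big(\varepsilon^3\|(z,y)\|^2\big),$$

*where an invertible linear change of variables takes $q$ to*

$$\sum_{i\ne j}\langle z_i,z_j\rangle+\frac{n-1}{12}\,(\Theta+\Gamma)(y). \tag{10}$$

*Proof.* For $a\ne b$, define the $(a,b)$ block of $X_\varepsilon$ by the bilinear form

$$\langle z_a,z_b\rangle+\sum_{k\ne a,b}\langle y_{ak},y_{bk}\rangle+\varepsilon\big(\langle R_a,z_b\rangle+\langle z_a,R_b\rangle\big)+\varepsilon^2\sum_{k\ne l}\langle y_{ak},W_{ab}^{kl}y_{bl}\rangle,$$

where

$$W_{ab}^{kl}=B_1^{kl}+\big([b=k]+[a=l]\big)B_2^{kl}+[b=k][a=l]\,B_3^{kl}.$$

The maps $B_\mu^{kl}=(B_\mu^{lk})^T:V_l\to V_k$ will be chosen last. The quadratic form of $I+X_0$ is $\|\sum_iz_i\|^2+\sum_k\|Y_k\|^2$. Its rank is $(n-1)+n(n-2)=n^2-n-1$.

*The expansion.* Call the summand $V$ layer 0, and call $V_k$ layer $k$. Fix $\sigma$ with $\sigma(1)=i$ and $\sigma(n)=j$, and put

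$$p_k=\sigma^{-1}(k),\qquad d_{kl}=\max(p_k-p_l,0).$$

Each term of the block product assigns a layer to every position $1,\dots,n$. Layer $k$ is unavailable at position $p_k$, so no term stays in layer $k\ge1$ throughout. Let step $s$ be the passage from position $s$ to position $s+1$. After $z$ is replaced by $\varepsilon z$, the lowest order is $\varepsilon^2$, and its terms are the following.

- One term stays in layer 0.
- The pattern $k\to0$ occurs in $p_k-1$ ways, and $0\to l$ occurs in $n-p_l$ ways.
- The pattern $k\to0\to l$ switches at steps $s<s'$ with $s<p_k$ and $s'\ge p_l$. This allows $(p_k-1)(n-p_l)-\binom{d_{kl}+1}{2}$ choices.
- The pattern $k\to l$, with $k\ne l$, switches at a step $s$ with $p_l\le s<p_k$.

Write $\mathbb E_{ij}$ for the average over permutations with these endpoints. Then $q=q_1+q_2+q_3$, where

$$\begin{aligned}
q_1&=\sum_{i\ne j}\mathbb E_{ij}\Big\langle z_i+\sum_k(p_k-1)y_{ik},\ z_j+\sum_l(n-p_l)y_{jl}\Big\rangle,\\
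q_2&=-\sum_{i\ne j}\sum_{k\ne l}\mathbb E_{ij}\binom{d_{kl}+1}{2}\langle y_{ik},y_{jl}\rangle,\\
q_3&=\sum_{i\ne j}\sum_{k\ne l}\mathbb E_{ij}\big\langle y_{ik},\big(d_{kl}B_1^{kl}+2[d_{kl}\ge1]B_2^{kl}+[d_{kl}=1]B_3^{kl}\big)y_{jl}\big\rangle.
\end{aligned}$$

*The free part.* By relabelling and reversing permutations, the law of $d_{kl}$ under $\mathbb E_{ij}$ depends only on $\tau$. Thus $q_2$ and $q_3$ are cross forms. The averaged coefficients in $q_3$ are:

| | $B_1$ | $B_2$ | $B_3$ |
|---|---|---|---|
| $\tau=2$ | $n-1$ | $2$ | $0$ |
| $\tau=1$ | $(n-1)/2$ | $2$ | $1/(n-2)$ |
| $\tau=0$ | $(n-1)/6$ | $1$ | $1/(n-2)$ |

The determinant is $(n-1)/(3(n-2))\ne0$. So $q_3$ can be made equal to any cross form.

*The forced part.* Put $c_k=p_k-(n+1)/2$ and $z_i'=z_i+\frac{n-1}2R_i$. Then

$$q_1=\sum_{i\ne j}\mathbb E_{ij}\Big\langle z_i'+\sum_kc_ky_{ik},\ z_j'-\sum_lc_ly_{jl}\Big\rangle.$$

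The terms involving $c_kc_l$ with $k\ne l$ make up a cross form, by the same symmetry as above. We have $c_j=-c_i=(n-1)/2$. For $k\ne i,j$, the variable $c_k$ has mean zero and variance $(n-1)(n-3)/12$. Therefore

$$q_1\equiv\sum_{i\ne j}\langle z_i',z_j'\rangle+(n-1)\sum_k\langle z_k',Y_k\rangle-\frac{(n-1)(n-3)}{12}\sum_k\sum_{i\ne j}\langle y_{ik},y_{jk}\rangle.$$

Let $J$ be the $n\times n$ all-ones matrix. Complete the square in $z'$, using $(J-I)^{-1}=J/(n-1)-I$. The remaining form in $y$ is

$$\frac{n-1}{12}\Big(3(n-1)\sum_k\|Y_k\|^2-3\Big\|\sum_kY_k\Big\|^2-(n-3)\sum_k\sum_{i\ne j}\langle y_{ik},y_{jk}\rangle\Big)\equiv\frac{n-1}{12}\,\Theta(y).$$

A suitable choice of $q_3$ now gives (10). □

**Lemma 5.** *For every $n\ge4$ there is a cross form $\Gamma$ such that $\Theta+\Gamma$ is positive definite.*

*Proof.* Put $\Sigma=\sum_{i,k}y_{ik}$, and consider

$$Q_1=\sum_k\|R_k+(n-1)Y_k-\Sigma\|^2,\qquad Q_2=\sum_i\sum_{k<l}\|y_{ik}-y_{il}\|^2.$$

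The coefficient of $\langle y_{ik},y_{jl}\rangle$ in $Q_1$ is

$$[i=j]+(n-1)\big([i=l]+[j=k]\big)+(n-1)^2[k=l]-n.$$

On the three kinds of terms in $\Theta$, the coefficients of $Q_1$ are therefore $(n-1)(n-2)$, $n^2-3n+1$ and $-(n-1)$. Its other terms make up a cross form. The corresponding coefficients of $Q_2$ are $n-2$, $0$ and $-1$. Hence

$$(n^2-3n+1)\,\Theta\equiv(2n-3)\,Q_1+n(n-4)\,Q_2. \tag{11}$$

The form $Q_2$ is positive definite, because $\bigcap_{k\ne i}V_k=\{0\}$ for each $i$. This settles $n\ge5$.

For $n=4$, (11) reads $\Theta\equiv Q_1$. It suffices to find a cross form $\Lambda$ that is positive definite on $\ker Q_1$, since $Q_1+\eta\Lambda$ is then positive definite for small $\eta>0$.

Identify the four indices with the Klein group $\{0,1,2,3\}$, in which $u+u=0$ and $1+2=3$. For $s\ne0$, define

$$f_{k,s}(u)=y_{k+s,\,k}(k+u).$$

Each $f_{k,s}$ vanishes at $0$ and has sum zero. Put

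$$D_1g=g(2)-g(3),\qquad D_2g=g(3)-g(1),\qquad D_3g=g(1)-g(2),$$

and set

$$\Lambda=\sum_k\sum_{u\ne0}\Big(-6f_{k,u}(u)f_{k+u,u}(u)+3\,D_uf_{k,u}\,D_uf_{k+u,u}-2\sum_{s\ne0,u}D_uf_{k,s}\,D_uf_{k+u,s}\Big).$$

This is a cross form. With $l=k+u$, the first two terms specify $N_2^{kl}$, the last specifies $N_0^{kl}$, and $N_1^{kl}=0$.

Expand $f_{k,s}=\sum_\chi\chi(k)g_s^\chi$ over the four real characters. Dropping the superscript on $g_s$, we obtain $\Lambda=4\sum_\chi\Lambda_\chi$, where

$$\Lambda_\chi=\sum_{u\ne0}\chi(u)\Big(-6g_u(u)^2+3(D_ug_u)^2-2\sum_{s\ne0,u}(D_ug_s)^2\Big).$$

Likewise $(R_k+3Y_k)(k+u)=\sum_\chi\chi(k)\phi_\chi(u)$, where

$$\phi_\chi(u)=\sum_{s\ne0}\big(\chi(s)g_s(s+u)+3g_s(u)\big).$$

On $\ker Q_1$ the vector $R_k+3Y_k$ does not depend on $k$. Comparing the indices $k$ and $k+u$ at the coordinate $k+u$ gives

$$\phi_\chi(u)=\chi(u)\phi_\chi(0). \tag{12}$$

*The trivial character.* Put $a_s=g_s(s)$ and $b_s=D_sg_s$. These two numbers determine $g_s$, and

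$$\Lambda_\chi=\sum_s(2b_s^2-15a_s^2).$$

By (12), $\phi_\chi$ is constant. It also has sum zero, so it vanishes. This says that $a_1+a_2+a_3=0$ and that $5a_1=b_2-b_3$, together with the cyclic analogues. Hence $25\sum a_s^2\le3\sum b_s^2$, and $\Lambda_\chi\ge\frac15\sum b_s^2$. This is positive unless every $g_s$ vanishes.

*A nontrivial character.* By cyclic symmetry, take $\chi(1)=1$ and $\chi(2)=\chi(3)=-1$. Now put $a_s=g_s(1)$ and $b_s=D_1g_s$, and write $a_\pm=a_2\pm a_3$ and $b_\pm=b_2\pm b_3$. Substituting $g_s(2)=(b_s-a_s)/2$ and $g_s(3)=-(a_s+b_s)/2$ gives

$$\Lambda_\chi=3a_1^2+4b_1^2-\tfrac34(a_2^2+b_2^2+14a_2b_2)-\tfrac34(a_3^2+b_3^2-14a_3b_3).$$

The relations $\phi_\chi(1)=\phi_\chi(0)$ and $\phi_\chi(2)=\phi_\chi(3)$ from (12) read

$$2a_1=-3a_+-b_-,\qquad 2b_1=-a_--3b_+.$$

Therefore

$$8\Lambda_\chi=(51a_+^2-6a_+b_-+3b_-^2)+(5a_-^2+6a_-b_++69b_+^2).$$

Both brackets are positive definite. Thus $\Lambda$ is positive definite on $\ker Q_1$. □

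*Proof of Theorem 3.* Take $\Gamma$ from Lemma 5 and $X_\varepsilon$ from Lemma 4. The form (10) has

$$(n-1)+n(n-1)(n-2)=(n-1)^3$$

positive eigenvalues. For $0<\varepsilon\le1$, the map $(z,y)\mapsto(\varepsilon z,y)$ is an invertible contraction. So there is $c>0$ such that, for all small $\varepsilon$,

$$h_{X_\varepsilon}(w)\ge c\,\varepsilon^2\|w\|^2$$

on a subspace of dimension $(n-1)^3$.

Choose $\kappa>0$ with $\|X_\varepsilon-X_0\|\le\kappa\varepsilon$ for $0<\varepsilon\le1$. Assume $2\kappa\varepsilon\le1$, and set

$$X=\frac{X_\varepsilon}{1+2\kappa\varepsilon},\qquad K=I+X.$$

Since $I+X_0$ is positive semidefinite of rank $n^2-n-1$,

$$K\succeq\tfrac12\kappa\varepsilon I,\qquad \lambda_{n^2-n}(K)\le3\kappa\varepsilon.$$

Also $h_X=(1+2\kappa\varepsilon)^{1-n}h_{X_\varepsilon}$, by homogeneity.

Let $U_i:\mathcal H_i\to\mathcal H$ be the restriction of $K^{1/2}$. Then $U_i^TU_i=I$, and $U_i^TU_j=X_{ij}$ for $i\ne j$. Hence $P_i=U_iU_i^T$ is an orthogonal projection of rank $(n-1)^2$. For these projections,

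$$nA=K,\qquad \langle x,Gx\rangle=h_X(K^{1/2}x).$$

It follows that

$$\lambda_{(n-1)^3}(G)\ge2^{-n}c\kappa\,\varepsilon^3,\qquad \lambda_{n^2-n}(A)^n\le(3\kappa/n)^n\varepsilon^n.$$

Because $n\ge4$, the ratio exceeds $C$ for small $\varepsilon$.

Rational projections are dense among the projections of a given rank. The strict inequality and the condition $A\succ0$ survive a small perturbation, so the $P_i$ can be taken rational. Finally, if $\beta<\beta_n$ and $m=n^2-n-1$, then $\lfloor\beta m\rfloor+1\le(n-1)^3$, so (2) fails. □

The exponent $\varepsilon^3$ explains the separate value at $n=3$. Positive eigenvalues of that size are compatible with the cube of a mean eigenvalue of size $\varepsilon$, but with no higher power.

## 5 The minimal number of rotations

**Corollary 6.** *Let $n\ge3$ and $\nu\ge1$ be integers. The following assertion holds if and only if $\nu\ge n-1$. There is $C>0$ such that any $n$ real orthogonal projections, in any dimension, satisfy*

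$$G\preceq C\sum_{s=1}^{\nu}O_sA^nO_s^T \tag{13}$$

*for some orthogonal matrices $O_1,\dots,O_\nu$.*

*Proof.* By Weyl's inequalities, (13) implies $\lambda_{\nu m+1}(G)\le\nu C\lambda_{m+1}(A)^n$. So $\nu$ is admissible.

Conversely, suppose (2) holds with $\beta=\nu$. Let $(a_j)$ and $(g_j)$ be ordered orthonormal eigenbases of $A$ and $G$. Choose $O_s$ so that $O_sa_{m+1}=g_{\nu m+s}$ whenever $\nu m+s\le N$. Then

$$C\sum_sO_sA^nO_s^T\succeq\sum_{s,m}C\lambda_{m+1}(A)^n\,g_{\nu m+s}g_{\nu m+s}^T\succeq G.$$

The assertion is therefore equivalent to $\nu\ge\beta_n$, and $n-2<\beta_n<n-1$. □

For three factors, the two rotations need no multiplier.

**Proposition 7.** *Any three real orthogonal projections satisfy $\lambda_{2m+1}(G)\le\lambda_{m+1}(A)^3$ for $0\le2m<N$. Hence $G\preceq O_1A^3O_1^T+O_2A^3O_2^T$ for some orthogonal $O_1,O_2$.*

*Proof.* Put $a=\lambda_{m+1}(A)$. If $a<1/3$, then $P_i\preceq3A$ forces $\operatorname{rank}P_i\le m$. By (6), which holds for all $n\ge3$ and all $t$, the matrix $G$ has at most $2m$ positive eigenvalues.

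Suppose $a\ge1/3$. For each $k$, let $i,j$ be the other two indices. Polarization and the identity $(P_i+P_j)P_k=(3A-I)P_k$ give

$$G=\tfrac14A(3A-I)^2-\tfrac1{12}\sum_k(P_i-P_j)P_k(P_i-P_j).$$

The subtracted sum is positive semidefinite. The function $x(3x-1)^2/4$ is at most $1/81$ on $[0,1/3]$ and at most $x^3$ on $[1/3,1]$. So it is at most $a^3$ on $[0,a]$, and min–max gives $\lambda_{m+1}(G)\le a^3$. The Loewner statement follows as in Corollary 6. □

## 6 Prior work and scope

The results relate to five earlier lines of work.

1. **Loewner order.** Goyal [2] is the closest work, and the source of the question. He credits an earlier three-projection refutation of (1) to the Omega Institute [3]. Theorems 1 and 3 extend his unbounded obstruction to every $n\ge3$. By Corollary 6, it persists against sums of $n-2$ arbitrarily rotated copies of $A^n$. His examples have rank one, whereas those here have higher rank.

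2. **Operator norm.** The conjecture of Recht and Ré [4] compares norms of averaged products of positive-semidefinite matrices. For three matrices it was proved by Zhang [5], with an extension by Lai and Lim [6]. It is false in general [6, 7]. The case $m=0$ of Proposition 7 follows from [5], and similar polarization steps appear in [6]. A failure in norm cannot be unbounded for a fixed number of projections, since $\|G\|\le1$ and $\|A\|\ge1/n$ unless $A=0$.

3. **Eigenvalues and unitary orbits.** Drury [8], answering a question of Bhatia and Kittaneh [9], proved $s_j(XY)\le\lambda_j((X+Y)/2)^2$ for positive-semidefinite $X,Y$, where $s_j$ denotes the $j$th singular value. Theorem 1 rules out the analogue for symmetrized triple products, even up to a constant and even for projections. The idea of repairing a false Loewner inequality with several unitary conjugates is taken from Bourin's work on convex functions [10, 11].

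4. **Prescribed Gram matrices.** Liu [12] builds projections from Gram matrices supported on a path, in order to study expected norms of products. Theorem 1 uses the same device on a hexagon, for a different comparison. The count (6) is the classical argument behind Cvetković's inertia bound in graph theory.

5. **Block structure.** In the application of [1], the kernels of the $P_i$ form a direct-sum decomposition of the space. A counterexample to (1) of that kind is recorded in [3], as reported in [2]. The unbounded failure at $\beta=1$ also occurs in that class. Indeed, replace each projection in Theorem 1 or 3 by $P_i\oplus I_{(n-2)N}$. This adds $(n-2)N$ eigenvalues equal to one to both $A$ and $G$, and makes the kernel dimensions sum to the ambient dimension. A small perturbation then makes the kernels independent.

The value $\beta_n$ concerns real orthogonal projections of unrestricted rank and dimension. The optimal dilation within the block-structured class is not determined here, nor is the best constant in (2) at $\beta=\beta_n$. No conclusion is drawn about convergence rates of coordinate descent.

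## 7 Verification and AI disclosure

This note was produced by an AI system. The proofs are conventional and do not rely on machine computation. They have not been formalized or peer reviewed.

## References

[1] R. Sun, Z.-Q. Luo, and Y. Ye. *On the Efficiency of Random Permutation for ADMM and Coordinate Descent*. Mathematics of Operations Research 45(1), 233–271, 2020.

[2] D. D. Goyal. *An unbounded obstruction to projection AM–GM in Loewner order*. Manuscript, 29 October 2026; revised 1 November 2026.

[3] The Omega Institute. Problem dossier on the Sun–Luo–Ye projection-matrix AM–GM conjecture, issues #15647 and #17674, repository `the-omega-institute/trureturing`, October 2026. Cited from [2].

[4] B. Recht and C. Ré. *Toward a Noncommutative Arithmetic–Geometric Mean Inequality: Conjectures, Case-Studies, and Consequences*. COLT, PMLR 23, 11.1–11.24, 2012.

[5] T. Zhang. *A note on the matrix arithmetic-geometric mean inequality*. arXiv:1411.5058, version 3, 2018.

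[6] Z. Lai and L.-H. Lim. *Recht–Ré Noncommutative Arithmetic–Geometric Mean Conjecture is False*. ICML, PMLR 119, 5608–5617, 2020.

[7] C. De Sa. *Random Reshuffling is Not Always Better*. Advances in Neural Information Processing Systems 33, 2020.

[8] S. W. Drury. *On a question of Bhatia and Kittaneh*. Linear Algebra and its Applications 437, 1955–1960, 2012.

[9] R. Bhatia and F. Kittaneh. *Notes on matrix arithmetic–geometric mean inequalities*. Linear Algebra and its Applications 308, 203–211, 2000.

[10] J.-C. Bourin. *Hermitian Operators and Convex Functions*. Journal of Inequalities in Pure and Applied Mathematics 6(5), Article 139, 2005.

[11] J.-C. Bourin and E.-Y. Lee. *Unitary orbits of Hermitian operators with convex or concave functions*. arXiv:1109.2384, 2011.

[12] Z. Liu. *A Graph-Theoretic Approach to Matrix AM–GM: Counterexamples and Sharp Exponential Bounds*. arXiv:2611.07649, 2026.
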